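# A Short Proof of the Nearly Minimax Regret Bound for Linear Bandits with Shared Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\widetilde O(d\sqrt{kMT}+kM\sqrt T)$ regret bound of Yang, Lei, Lee and Du (2022) for $M$ concurrent linear bandits with dimension $d$, horizon $T$ and a shared $k$-dimensional representation. The main step expands one square and applies Cauchy–Schwarz. No perturbation theorem or matrix Bernstein inequality is needed. For the original algorithm we obtain both terms without logarithms, plus a lower-order term. This term is missing from the original statement, and we show that the statement is false without it. Alternating the algorithm's two exploration stages removes the term and gives the stated bound for all $d,k,M,T$, with no assumption of task diversity.

## 1 Introduction

This paper simplifies the regret analysis of multi-task linear bandits with shared representation. A player faces $M$ linear bandits on the unit ball of $\mathbb R^d$, whose parameters span an unknown $k$-dimensional subspace. Pooling the tasks to learn this subspace should leave only a $k$-dimensional problem for each task.

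Yang et al. (2021) introduced the problem and gave a lower bound of order
$$R_\star=d\sqrt{kMT}+kM\sqrt T.$$
The main result of Yang et al. (2022), their Theorem 4.1, asserts that a three-stage algorithm based on the singular value decomposition (SVD) has regret $\widetilde O(R_\star)$. The argument combines the matrix Bernstein inequality, the perturbation theorem of Cai and Zhang (2018), and two lemmas from the earlier paper. It also uses an unstated diversity assumption. This leads to the following question:

<p align="center"><b>How little is needed to prove the regret bound $\widetilde O(R_\star)$?</b></p>

We show that the defining optimality property of the SVD, together with scalar concentration, is enough to analyze the algorithm sharply.

### 1.1 Main Contributions

- **A short proof.** For the original algorithm and every instance, we prove regret $O(R_\star)+\widetilde O(kd(d+M)/\nu)$, where $\nu\in(0,1]$ measures task diversity (Theorem 4.1). For diverse tasks this is $\widetilde O(R_\star)$ whenever $T\ge\min\{d^2,kM\}$. The proof consists of a regret decomposition and one lemma.

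- **The extra term is necessary.** The unconditional statement about that algorithm cannot be proved, because it is false. The regret can be $\widetilde\Omega(\sqrt d\,R_\star)$, both for diverse tasks with a short horizon and for non-diverse tasks with $T=d^2$ (Proposition 4.3).

- **The bound with no conditions.** Running the same two exploration stages alternately, $\lceil\log d\rceil$ times, gives regret $\widetilde O(R_\star)$ on every instance (Theorem 5.1). Thus the minimax claim of Yang et al. (2022) for the multi-task setting holds in full.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 contains the short proof, and Section 5 treats the alternating algorithm. Section 6 concludes. Appendix A states the textbook facts we use and proves Proposition 4.3, on which neither upper bound depends.

## 2 Related Work

**Representation learning.** Comparing the empirical principal subspace with the true one through the PCA objective is a known technique. Inequality (5) below is the curvature lemma of Vu and Lei (2013), and we use it as in Reiß and Wahl (2020, Proposition 2.2).

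Two-term rates for subspace estimation, obtained by centering the Gram matrix of the noise, appear in Cai and Zhang (2018). Niu et al. (2024) showed that the second term is unavoidable in multi-task regression. Cai, Chakraborty and Kpotufe (2026) proved the analogue of our Lemma 4.2 for Gaussian designs and the $\sin\Theta$ loss, using the Cai–Zhang theorem and truncated responses. The form of our rate is therefore known, but our proof needs neither of these tools.

**Bandits.** The analysis of explore-then-commit on the ball goes back to Rusmevichientong and Tsitsiklis (2010). Hu et al. (2021) obtained $\widetilde O(d\sqrt{kMT}+M\sqrt{dkT})$ for multi-task bandits with general action sets and no diversity assumption.

Our second algorithm is an instance of the noisy power method (Hardt and Price, 2014; Balcan et al., 2016), and the two noise conditions in Lemma 5.2 follow Hardt and Price. Huang et al. (2021) applied that method to low-rank bandits, including a gap-free case. Thekumparampil et al. (2021) used alternating updates for multi-task regression. We know of no earlier proof of the bound $\widetilde O(R_\star)$ without diversity.

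**Most related works.** Algorithm 1 is due to Yang et al. (2022), and its regret decomposition follows Yang et al. (2021). Duong, Wang and Zhang (2024) observed that Lemma 4.2 of Yang et al. (2022) assumes diversity.

That lemma has a second difficulty. Its proof substitutes $d/\sqrt{T_1}$ for the spectral norm of the Stage 1 error, whose mean square is at least $dM/T_1$. The step is invalid when $M\gg d$, and our argument avoids this norm.

We do not treat the separate lifelong results of Yang et al. (2022). See Duong, Wang and Zhang (2024, 2026) for a gap in their proof and for later progress.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. All projections are orthogonal. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, while $\widetilde O$ and $\widetilde\Omega$ also hide powers of $\ell=\log(2dMT)$.

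### 3.2 Settings

The unknown matrix $\Theta=[\theta_1,\dots,\theta_M]\in\mathbb R^{d\times M}$ has unit columns and known rank $k$. In each round $t\le T$, the player chooses an action $a_{t,m}$ in the unit ball for every task $m$. The player then observes $r_{t,m}=\langle a_{t,m},\theta_m\rangle+\eta_{t,m}$, where the $\eta_{t,m}$ are independent standard Gaussians. The regret is
$$R=\mathbb E\sum_{t=1}^T\sum_{m=1}^M\bigl(1-\langle a_{t,m},\theta_m\rangle\bigr).$$
Each summand lies in $[0,2]$. An algorithm stops at round $T$ even if it is still exploring.

Let $Q$ and $\Pi$ be the projections onto the column space and row space of $\Theta$. Let $\sigma_k$ be the smallest nonzero singular value of $\Theta$, and put
$$\nu=k\sigma_k^2/M\in(0,1].$$
The tasks are *diverse* if $\nu=\Omega(1)$. For a matrix $\widehat B$ with orthonormal columns, define the loss
$$L(\widehat B)=\|(I-\widehat B\widehat B^\top)\Theta\|_F^2\le M.$$

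## 4 Main Results for the Three-Stage Algorithm

We first recall the algorithm, with the length of Stage 2 rounded up to a multiple of $k$.

> **Algorithm 1** (Yang et al., 2022). Set $T_1=\lceil d\sqrt{kT/M}\,\rceil$ and $b=\lceil\sqrt T\,\rceil$.
>
> **Stage 1: Subspace Exploration.** For $T_1$ rounds, play independent uniform unit vectors in all tasks. Let $\widehat\Theta$ have columns $\widehat\theta_m=\frac d{T_1}\sum_t r_{t,m}a_{t,m}$. Let $\widehat B$ consist of its top $k$ left singular vectors.
>
> **Stage 2: Per-Task Exploration.** In every task, play each column of $\widehat B$ for $b$ rounds. Let $\widehat W_{im}$ be the average reward of column $i$ in task $m$. This is the least-squares estimate.
>
> **Stage 3: Commit.** In task $m$, play the normalized $m$-th column of $\widehat B\widehat W$ in all remaining rounds.

**Theorem 4.1.** *On every instance, Algorithm 1 satisfies*
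$$R\lesssim d\sqrt{kMT}+kM\sqrt T+\frac{\ell^2\,kd(d+M)}{\nu}.\tag{1}$$
*In particular, for diverse tasks, $R=\widetilde O(R_\star)$ whenever $M\le d$ or $T\ge\min\{d^2,kM\}$.*

*Proof.* Suppose more generally that Stages 2 and 3 use a $d\times p$ matrix $\widehat B$ with orthonormal columns, found in $T_0$ rounds. Then $\widehat W=\widehat B^\top\Theta+\Xi$, where $\Xi$ has independent $\mathcal N(0,1/b)$ entries. By Pythagoras,
$$\mathbb E\|\widehat B\widehat W-\Theta\|_F^2=\mathbb EL(\widehat B)+pM/b.$$
The unit vector closest to $v\neq0$ is $a=v/\|v\|$. So for every unit vector $\theta$,
$$1-\langle a,\theta\rangle=\tfrac12\|a-\theta\|^2\le2\|v-\theta\|^2.$$
Exploration costs at most $2M(T_0+pb)$, and $\sqrt T\le b\le2\sqrt T$. Hence
$$R\le 2MT_0+6pM\sqrt T+2T\,\mathbb EL(\widehat B).\tag{2}$$
Take $T_0=T_1$ and $p=k$. Since $MT_1\le R_\star$ and $T_1^2\ge d^2kT/M$, Lemma 4.2 below turns (2) into (1).

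For the last assertion, if $MT\le kd^2$ then $R\le2MT\le2R_\star$. Otherwise $kd^2\le R_\star$. The conditions $M\le d$, $T\ge d^2$ and $T\ge kM$ bound $kdM$ by $kd^2$, $kM\sqrt T$ and $d\sqrt{kMT}$, respectively. ∎

**Lemma 4.2.** *The output of Stage 1 satisfies*
$$\mathbb EL(\widehat B)\lesssim\frac{kd^2}{T_1}+\frac{\ell^2\,kd^3(d+M)}{T_1^2\,\sigma_k^2}.$$

*Proof.* Write $L=L(\widehat B)$, and assume $d\ge2$, since otherwise $L=0$. The error $E=\widehat\Theta-\Theta$ has columns
$$e_m=\frac1{T_1}\sum_t(d\,r_{t,m}a_{t,m}-\theta_m).$$
A uniform unit vector $a$ has vanishing odd moments, and for unit $\theta$,
$$\mathbb E\,aa^\top=\frac Id,\qquad \mathbb E\langle a,\theta\rangle^2aa^\top=\frac{I+2\theta\theta^\top}{d(d+2)}.$$
So, conditionally on the reward noise $\eta$ of Stage 1, the $e_m$ are independent and centered, and
$$EE^\top=\beta I+\gamma\,\Theta\Theta^\top+Z,\qquad \mathbb E[Z\mid\eta]=0.\tag{3}$$
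Here $\beta$ is a scalar depending on $\eta$, and $\gamma=\frac{d-2}{(d+2)T_1}\in[0,1]$.

*Expanding the square.* Put $P=\widehat B\widehat B^\top$ and $\Delta=P-Q$. Then
$$\operatorname{tr}\Delta=0,\qquad \langle\Theta\Theta^\top,\Delta\rangle=-L,\qquad \|\Delta\Theta\|_F^2=L.$$
Among projections of rank $k$, the projection $P$ maximizes $\|P\widehat\Theta\|_F$. Using (3) and $\Theta=\Theta\Pi$, we get
$$0\le\langle\widehat\Theta\widehat\Theta^\top,\Delta\rangle=-(1+\gamma)L+2\langle E\Pi,\Delta\Theta\rangle+\langle Z,\Delta\rangle.\tag{4}$$
The large term $\beta I$ has cancelled. Since $\sigma_k^2Q\preceq\Theta\Theta^\top$, we also have
$$\|\Delta\|_F^2=2\langle I-P,Q\rangle\le2L/\sigma_k^2.\tag{5}$$
As $\Delta$ has rank at most $2k$, we have $\langle Z,\Delta\rangle\le\sqrt{2k}\,\|Z\|\,\|\Delta\|_F$. Cauchy–Schwarz in (4) now gives $L\le2\sqrt L\,\bigl(\|E\Pi\|_F+\sqrt k\,\|Z\|/\sigma_k\bigr)$, so
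$$L\le8\|E\Pi\|_F^2+8k\|Z\|^2/\sigma_k^2.\tag{6}$$

*Taking expectations.* The matrix $\mathbb E[E^\top E]$ is diagonal, with entries $\mathbb E\|e_m\|^2\le d^2\,\mathbb Er_{1,m}^2/T_1\le2d^2/T_1$. Since $\operatorname{tr}\Pi=k$,
$$\mathbb E\|E\Pi\|_F^2\le2kd^2/T_1.$$
For $Z$, condition on $\eta$ and fix a unit vector $u$. As $|r_{t,m}|\le1+|\eta_{t,m}|$, Lemma A.1(a) gives
$$\|\langle e_m,u\rangle\|_{\psi_2}\lesssim K:=\sqrt{d/T_1}\,\Bigl(1+\max_{t\le T_1,\,m}|\eta_{t,m}|\Bigr).\tag{7}$$
Now $u^\top Zu$ is the centered sum of the $M$ independent squares $\langle e_m,u\rangle^2$. Apply the scalar Bernstein inequality at the at most $9^d$ points of a $\frac14$-net (Lemma A.1(b,c)). For every $s>0$, with conditional probability at least $1-2e^{-s}$,
$$\|Z\|\lesssim K^2\bigl(\sqrt{M(d+s)}+d+s\bigr).$$
Integrating gives $\mathbb E\|Z\|^2\lesssim d(d+M)\,\mathbb EK^4$. The maximum in (7) is over at most $dMT$ Gaussians, so $\mathbb EK^4\lesssim(\ell d/T_1)^2$. Substituting into (6) proves the lemma. ∎

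This completes the proof of Theorem 4.1. The next result, proved in Appendix A, shows that no analysis of Algorithm 1 can remove the last term of (1).

**Proposition 4.3.** *Suppose $2k\le d\le M$ and $\|\Theta\|^2\le dM/T_1$. Let $j$ be the multiplicity of $\sigma_k$. Then Algorithm 1 satisfies*
$$\mathbb EL(\widehat B)\gtrsim\frac j{\ell^2}\min\Bigl\{\sigma_k^2,\ \frac{d^3M}{T_1^2\sigma_k^2}\Bigr\},\qquad R\ge\frac{T-T_1}2\,\mathbb EL(\widehat B).$$

If $\nu=1$, then $j=k$ and the condition on $\|\Theta\|$ reads $T_1\le kd$. Up to logarithms, this is exactly when the second term of Lemma 4.2 dominates. The proposition then matches that term, capped at the trivial bound $M$.

Here are two counterexamples to the unconditional statement. Let $d$ be a large perfect square.

- *Diverse tasks, short horizon.* Take $k=1$, $M=d^2$ and $T=d$. Then $\nu=1$ and $T_1=\sqrt d$. We get $R\gtrsim d^3/\ell^2$, while $R_\star=2d^{5/2}$.
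- *Non-diverse tasks, $T=d^2$.* Take $k=2$ and $M=2d^2$, so $T_1=d$. Let $d^{3/2}$ tasks share one unit vector and the others share an orthogonal one. We get $R\gtrsim d^{7/2}/\ell^2$, while $R_\star=6d^3$.

In both examples, (1) is tight up to logarithms.

## 5 Main Results for the Alternating Algorithm

Algorithm 1 estimates the subspace before it knows anything about the task coefficients. Alternating its exploration stages lets each estimate improve the other.

> **Algorithm 2.** Keep $T_1$ and $b$, and set $p=\lceil12(k+\ell)\rceil$ and $J=\lceil\log d\rceil$. If $p\ge d$, just run Stages 2 and 3 with $\widehat B=I$. Otherwise:
>
> 1. Draw a $d\times p$ standard Gaussian matrix $G$. Let $\widehat B_0$ be an orthonormal basis of its column space.
> 2. For $j=1,\dots,J$:
>    - Run Stage 2 with $\widehat B_{j-1}$ to get $\widehat W_j$.
>    - Run the sampling of Stage 1 afresh to get $\widehat\Theta_j$.
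>    - Let $\widehat B_j\in\mathbb R^{d\times p}$ be the orthonormal factor in a QR factorization of $\widehat\Theta_j\widehat W_j^\top$.
> 3. Run Stages 2 and 3 with $\widehat B_J$.

**Theorem 5.1.** *For all $d,k,M,T$ and every instance, Algorithm 2 satisfies*
$$R\lesssim\ell^3\bigl(d\sqrt{kMT}+kM\sqrt T\bigr).$$

### 5.1 Proof of Theorem 5.1

We trace a direction missed by $\widehat B_J$ backwards through the iterations. If it carried much signal, we would arrive at a vector that is orthogonal to $\widehat B_0$ and almost inside the true subspace. The random start rules this out.

*Proof.* If $p\ge d$, then (2) gives $R\le6pM\sqrt T\lesssim\ell R_\star$. So assume $p<d$. Write
$$\widehat W_j=\widehat B_{j-1}^\top\Theta+\Xi_j,\qquad \widehat\Theta_j=\Theta+E_j.$$
Let $\Pi_j$ project onto the row space of $\widehat W_j$. It has rank at most $p$ and is independent of the samples defining $E_j$. For a large absolute constant $C$, put
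$$\delta=\tfrac16\sqrt{p/d},\qquad \tau^2=C\Bigl(\frac{\ell d^2}{T_1}+\frac{M+d}b\Bigr).$$

*The good event.* We claim that, with probability $1-O(Je^{-\ell})$,
$$\|E_j\Pi_j\|,\ \|\Xi_j\|\le\tau\quad\text{and}\quad\|QE_j\Pi_j\|,\ \|\Xi_j\Pi\|\le\delta\tau\quad\text{for all }j,\tag{8}$$
$$\|(I-Q)x\|\ge\delta\quad\text{for every unit vector }x\text{ with }\widehat B_0^\top x=0.\tag{9}$$

For (8), condition on $\Pi_j$ and on the reward noise in $E_j$. By (7) and independence of the columns, $\|u^\top E_jv\|_{\psi_2}\lesssim K$ for unit $u,v$. Moreover, $K^2\lesssim\ell d/T_1$ with probability at least $1-e^{-\ell}$. Unconditionally, $u^\top\Xi_jv\sim\mathcal N(0,1/b)$. Lemma A.2 with $s=\ell$ therefore bounds the four squared norms in (8), in order, by constant multiples of
$$\ell d^2/T_1,\qquad (M+d)/b,\qquad \ell dp/T_1,\qquad p/b.$$

For (9), let $B$ be an orthonormal basis of the column space of $\Theta$. Since $\sqrt k+\sqrt{2\ell}\le\frac12\sqrt p$, Lemma A.1(d) gives $\sigma_{\min}(G^\top B)\ge\frac12\sqrt p$ and $\|G\|\le\frac52\sqrt d$ with probability at least $1-4e^{-\ell}$. If $G^\top x=0$, then
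$$\tfrac12\sqrt p\,\|Qx\|\le\|G^\top Qx\|=\|G^\top(I-Q)x\|\le\tfrac52\sqrt d\,\|(I-Q)x\|.$$
Together with $1\le\|Qx\|+\|(I-Q)x\|$, this proves (9).

*Going backwards.* Suppose $\widehat B_j^\top x=0$, and set
$$y=(\Theta^\top+\Pi_jE_j^\top)x,\qquad x'=(\Theta+\widehat B_{j-1}\Xi_j)y.\tag{10}$$
Then
$$\widehat B_{j-1}^\top x'=\widehat W_jy=\widehat W_j\widehat\Theta_j^\top x=0.$$
So applying (10) for $j=J,\dots,1$ maps vectors orthogonal to $\widehat B_J$ to vectors orthogonal to $\widehat B_0$.

In $\mathbb R^{d+M}$, the steps $(x,0)\mapsto(0,y)\mapsto(x',0)$ are multiplications by $A+N$, where
$$A=\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix},\qquad N=\begin{pmatrix}0&0\\ \Pi_jE_j^\top&0\end{pmatrix}\ \text{ or }\ \begin{pmatrix}0&\widehat B_{j-1}\Xi_j\\0&0\end{pmatrix}.$$
The projection onto the range of $A$ is $\operatorname{diag}(Q,\Pi)$. By (8), these $2J$ steps satisfy the noise conditions of Lemma 5.2 below.

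Suppose that, on the good event, some unit vector $x$ orthogonal to $\widehat B_J$ has $\|\Theta^\top x\|\ge(4J+3)\tau$. Lemma 5.2 then produces a unit vector $z$ orthogonal to $\widehat B_0$ with
$$\|(I-Q)z\|\le\delta/3+16^{-J}\le\delta/3+d^{-2}<\delta,$$
where we used $d>p>12$. This contradicts (9). Hence $\|(I-\widehat B_J\widehat B_J^\top)\Theta\|\le(4J+3)\tau$. This matrix has rank at most $k$, so $L(\widehat B_J)\lesssim kJ^2\tau^2$.

*The regret.* Off the good event we use $L\le M$, which contributes $O(TMJe^{-\ell})=O(1)$ to $T\,\mathbb EL$. Since $k\le M$,
$$Tk\tau^2\lesssim\ell d\sqrt{kMT}+k(M+d)\sqrt T\lesssim\ell R_\star.$$
Now apply (2) with $T_0=J(T_1+pb)$, and use $J\lesssim\ell$ and $p\lesssim k\ell$. ∎

It remains to prove the deterministic lemma, which needs no spectral gap.

**Lemma 5.2.** *Let $A$ be symmetric, let $Q_A$ project onto its range, and let $\tau,\delta>0$. Suppose $\|N_i\|\le\tau$ and $\|N_iQ_A\|\le\delta\tau$ for $i=1,\dots,n$. Let $x_0$ be a unit vector with $\|Ax_0\|\ge(2n+3)\tau$. Then the iterates*
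$$x_i=(A+N_i)x_{i-1}/\rho_i,\qquad \rho_i=\|(A+N_i)x_{i-1}\|,$$
*are well defined, and $\|(I-Q_A)x_n\|\le\delta/3+4^{-n}$.*

*Proof.* We have $\rho_i\ge\|Ax_{i-1}\|-\tau$. By symmetry of $A$,
$$\|Ax_i\|\ge\langle x_i,Ax_{i-1}\rangle\ge\rho_i-\tau\ge\|Ax_{i-1}\|-2\tau.$$
By induction, $\rho_i\ge4\tau$ for all $i\le n$. Put $s_i=\|(I-Q_A)x_i\|$. Since $(I-Q_A)A=0$,
$$s_i\le\|N_ix_{i-1}\|/\rho_i\le(\delta+s_{i-1})/4.$$
Iterating from $s_0\le1$ gives the claim. ∎

## 6 Conclusion

The analysis of the three-stage algorithm reduces to the single comparison (4). It gives the minimax terms without logarithms and identifies a necessary lower-order term. Alternating the exploration stages removes that term along with the diversity assumption. We leave open whether the logarithms in Theorem 5.1 can also be removed.

## Appendix A: Technical Lemmas and Omitted Proofs

Parts (a)–(c) below are in Vershynin (2018, Sections 2.6–2.8, 3.4, 4.2 and 4.4), and they are the only parts used for Theorem 4.1. Part (d) is Corollary 5.35 of Vershynin (2012). Part (e) is Gaussian hypercontractivity (Janson, 1997, Chapter 5).

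**Lemma A.1** (Standard facts).

(a) *If $a$ is uniform on the unit sphere of $\mathbb R^d$ and $\|u\|=1$, then $\|\langle a,u\rangle\|_{\psi_2}\lesssim d^{-1/2}$. For independent $X_i$, we have $\|\sum_i(X_i-\mathbb EX_i)\|_{\psi_2}^2\lesssim\sum_i\|X_i\|_{\psi_2}^2$.*

(b) *If $X_1,\dots,X_n$ are independent and $\|X_i\|_{\psi_2}\le K$, then $|\sum_i(X_i^2-\mathbb EX_i^2)|\lesssim K^2(\sqrt{ns}+s)$ with probability at least $1-2e^{-s}$.*

(c) *The unit sphere of $\mathbb R^n$ has a $\frac14$-net of at most $9^n$ points. Every matrix satisfies $\|N\|\le2\max|u^\top Nv|$, with $u,v$ ranging over such nets. For symmetric $N$, one may restrict to $u=v$.*

(d) *For $n\ge q$, with probability at least $1-2e^{-s}$, all singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+\sqrt{2s}$ of $\sqrt n$.*

(e) *A polynomial $f$ of degree at most two in independent Gaussians satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$. By Hölder's inequality, $\mathbb E|f|\ge\frac19\|f\|_{L^2}$.*

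**Lemma A.2.** *Suppose $\|u^\top Nv\|_{\psi_2}\le K$ for all unit $u,v$. Let $P_1,P_2$ be fixed projections of rank at most $n$. Then $\|P_1NP_2\|\lesssim K\sqrt{n+s}$ with probability at least $1-2e^{-s}$.*

*Proof.* Take $\frac14$-nets of the unit spheres in the two ranges. Apply the sub-Gaussian tail bound to each of the at most $81^n$ pairs, and use Lemma A.1(c). ∎

*Proof of Proposition 4.3.* We keep the notation of Lemma 4.2. Every action $a$ after Stage 1 lies in the range of $P$, so
$$1-\langle a,\theta_m\rangle\ge1-\|P\theta_m\|\ge\tfrac12\|(I-P)\theta_m\|^2.$$
Summing proves the second claim.

For the first claim, put $h=\sqrt{d^3M}/T_1$. By (3),
$$S:=\widehat\Theta\widehat\Theta^\top=\beta I+(1+\gamma)\Theta\Theta^\top+H,\qquad H=Z+E\Theta^\top+\Theta E^\top.$$
The proof of Lemma 4.2 gives $\mathbb E\|Z\|^2\lesssim\ell^2h^2$. By (7) and Lemma A.2, $\mathbb E\|E\Pi\|^2\lesssim\ell d^2/T_1$. Since $\|E\Theta^\top\|\le\|E\Pi\|\,\|\Theta\|$, the hypothesis on $\|\Theta\|$ yields $\mathbb E\|H\|^2\lesssim\ell^2h^2$.

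Let $U$ be an orthonormal basis of the kernel of $Q$. Let $V$ be one of the $\sigma_k^2$-eigenspace of $\Theta\Theta^\top$. Multiply the identity $SP=PS$ by $U^\top$ on the left and $V$ on the right. Using $U^\top P=U^\top\Delta$ and $PV=V+\Delta V$, we obtain
$$U^\top SV=U^\top HV=U^\top\bigl(\Delta H-H\Delta+(1+\gamma)\sigma_k^2\Delta\bigr)V.$$
By (5),
$$\|U^\top SV\|_F\lesssim(\|H\|+\sigma_k^2)\sqrt L/\sigma_k.\tag{11}$$

We now bound the left side from below. Each entry has the form $f=\sum_m\langle\widehat\theta_m,u\rangle\langle\widehat\theta_m,v\rangle$ with $u,v$ orthonormal. Condition on the actions. The summands are then independent products of jointly Gaussian variables. Their factors have variances $s_{m,u}^2$ and $s_{m,v}^2$, where
$$s_{m,u}^2=\frac{d^2}{T_1^2}\sum_t\langle a_{t,m},u\rangle^2.$$
Each product has variance at least $s_{m,u}^2s_{m,v}^2$. Indeed, its linear and quadratic parts are uncorrelated, and the quadratic part has variance $s_{m,u}^2s_{m,v}^2$ plus a squared covariance. By Lemma A.1(e) and two applications of Cauchy–Schwarz,
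$$\mathbb E|f|\gtrsim\mathbb E\Bigl(\sum_m s_{m,u}^2s_{m,v}^2\Bigr)^{1/2}\ge\frac{d^2}{T_1^2\sqrt M}\sum_{t,m}\mathbb E\bigl|\langle a_{t,m},u\rangle\langle a_{t,m},v\rangle\bigr|=\frac{2d\sqrt M}{\pi T_1}.$$
The last step uses $\mathbb E|\langle a,u\rangle\langle a,v\rangle|=2/(\pi d)$, which follows by writing a standard Gaussian vector as its length times $a$.

There are $(d-k)j\ge dj/2$ entries, so $\mathbb E\|U^\top SV\|_F\gtrsim\sqrt j\,h$. Taking expectations in (11) and applying Cauchy–Schwarz gives
$$jh^2\lesssim(\ell^2h^2+\sigma_k^4)\,\mathbb EL/\sigma_k^2.$$
Hence $\mathbb EL\gtrsim j\ell^{-2}\min\{\sigma_k^2,\ h^2/\sigma_k^2\}$, as claimed. ∎
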